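# Which Aggregation Functions Extrapolate? A Sharp Convergence Theorem for Functional Lifted Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a functional lifted Bayesian network (FLBN), the probability of an atom is a continuous function of the relative frequencies of first-order formulas. The main theorem of Weitkämper (2024) states that an FLBN is asymptotically equivalent to a quantifier-free network if its aggregation functions take the values 0 and 1 only at vertices of the unit cube. We show that this statement is false and determine the condition that must replace it. For domains whose sorts have polynomially related sizes, a class of Hölder continuous functions gives only convergent networks if and only if each member is flat to infinite order wherever it takes the value 0 or 1. If frequencies are instead taken over tuples of distinct elements, the vertex condition does give convergence, and we find its weakest possible relaxation. Convergence of an individual network is undecidable. Finally, under our convergence condition and for Lipschitz functions, the quantifier-free approximation remains valid on samples that grow with the domain, with a total variation bound of optimal order.

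## 1. Introduction

"Nobody in the town is infected" and "a vanishing proportion of the town is infected" assign the same limiting frequency to infection. They have opposite consequences under a policy that closes the schools as soon as there is one case. A model that uses both relative frequencies and quantifiers has to keep the two statements apart, however large its domain becomes.

The functional lifted Bayesian networks of Weitkämper (2024) are models of this kind. Each relation carries a continuous *aggregation function* $f:[0,1]^d\to[0,1]$, which turns the frequencies of $d$ first-order formulas into a probability. Let $\mathcal W$ be the class of aggregation functions with
$$f^{-1}\{0,1\}\subseteq\{0,1\}^d .$$
The main result of that paper, its Theorem 4, asserts that every FLBN with functions from $\mathcal W$ is asymptotically equivalent to a quantifier-free network. Such an equivalence allows probabilities on a large domain to be approximated without reference to its size.

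Here we ask exactly which aggregation functions give this guarantee, and how large a part of the domain it describes.

### 1.1 Conditions on the Aggregation Functions

Membership of $\mathcal W$ turns out to be neither sufficient nor necessary.

**Example 1.** Let $E$ be a binary relation whose atoms hold independently with probability $1/2$. On a domain of size $n$, the formula $\forall_z(E(y,z)\leftrightarrow E(y',z))$ defines equality with probability tending to 1. Its relative frequency is then $1/n$. The identity function belongs to $\mathcal W$ and turns this frequency into a random relation of density $1/n$. We will see that two further nodes suffice to make the probability of an atom oscillate between 0 and 1.

Weitkämper (2024) observes that equality would invalidate the theorem, and omits it from the language. The example shows that omitting the symbol is not enough.

Our main result, Theorem 2, gives necessary and sufficient conditions. Among Hölder functions, the condition is flatness at every point of $f^{-1}\{0,1\}$. This admits, for instance, smooth thresholds that vanish on a whole interval. Conversely, any one non-flat function, together with ordinary probability tables, produces a network without a limit.

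We also treat the semantics in which frequencies range over tuples of distinct elements. There $\mathcal W$ does guarantee convergence, and there is a largest class containing $\mathcal W$ that still does so. It consists of the functions for which $f^{-1}(0)$ and $f^{-1}(1)$ are unions of faces of the cube.

### 1.2 Extrapolation from Large Samples

Asymptotic equivalence concerns a fixed number of individuals, whereas learning calls for samples that grow. Let $r$ be the largest arity. For Lipschitz networks satisfying our convergence condition, Theorem 5 bounds the total variation error on a sample $A$ by $O(\sqrt{|A|^r/n})$. This order is attained for every $r$.

### 1.3 Related Work

Jaeger (1998) proves a convergence law for relational Bayesian networks with exponentially convergent combination functions, which exclude the mean. Koponen (2020) treats networks that depend on non-critical frequency thresholds. Koponen and Weitkämper (2023) allow both means and maxima in queries over those networks, whose conditional probabilities take only finitely many values.

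Koponen and Weitkämper (2024) allow continuous aggregation in the network itself, with no restriction on zeros. They exclude quantifiers, and note that the non-convergence theorem of Shelah and Spencer (1988) prevents adding them in general. Koponen (2024) and Koponen and Tousinejad (2024) meet a similar trade-off over background structures. Our results determine which functions of frequencies can be combined freely with quantifiers.

Adam-Day, Benedikt and Larrauri (2025) and Benedikt and Zhukovskii (2026) study terms with averages and maxima over Erdős–Rényi graphs. Those terms do not generate further random relations. The relative Lipschitz connectives of the latter paper are positive or identically zero on each open face of an orthant, which resembles our face condition.

Our convergence proof follows the pattern of counting extensions of types, going back to the extension axioms of Fagin (1976) and used in the work of Koponen and Weitkämper. Obtaining non-convergence and undecidability from second-order quantification over small sets is an idea of Kaufmann and Shelah (1985), Compton, Henson and Shelah (1987) and Shelah and Spencer (1988). The main new step is to produce such sets from an arbitrary non-flat function, by steering relative frequencies to any polynomial precision.

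## 2. Functional Lifted Bayesian Networks and their Limits

**Notation.** Signatures are finite, relational and possibly multi-sorted. The sorts of a domain are disjoint copies of initial segments of $\mathbb N$. Formulas may use equality, but all our counterexamples can be made equality-free. We write $\|\varphi(\vec a,\vec y)\|_{\vec y}$ for the proportion of all sort-appropriate tuples $\vec b$ that satisfy $\varphi(\vec a,\vec b)$.

On $[0,1]^d$ we use the maximum norm. A *face* is obtained by fixing some coordinates, possibly none or all, to 0 or 1. The smallest face containing $p$ is $\Phi(p)$. A function is *Hölder* if $|f(u)-f(v)|\le C|u-v|^\alpha$ for some $C,\alpha>0$.

### 2.1 Syntax and Semantics

**Definition 1** (Weitkämper, 2024). An *FLBN* over $\sigma$ is a directed acyclic graph on $\sigma$ in which each node $R(\vec x)$ carries first-order formulas $\chi_{R,1},\dots,\chi_{R,d}$ over its parents and a continuous function $f_R:[0,1]^d\to[0,1]$. The number $d$ may depend on $R$.

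We write $\chi_{R,i}(\vec x_i,\vec y_i)$, where $\vec x_i$ lists the free variables that belong to $\vec x$ and $\vec y_i$ lists the others. Relations are generated in a topological order. Given the earlier relations, the atoms $R(\vec a)$ are independent, with probabilities
$$\pi_R(\vec a)=f_R(X_R(\vec a)),\qquad X_{R,i}(\vec a)=\|\chi_{R,i}(\vec a_i,\vec y_i)\|_{\vec y_i}.$$
This is the *standard semantics*.

In the *injective semantics*, $X_{R,i}(\vec a)$ is instead the proportion among those tuples whose entries differ from each other and from the entries of $\vec a_i$. It is defined on all sufficiently large domains. Such constraints on aggregation are available in Jaeger (1998) and in Koponen and Weitkämper (2023).

A node is a *table* if all its $\vec y_i$ are empty. Only the values of $f_R$ at vertices then matter, and we take $f_R$ to be multilinear. Roots with a fixed probability are tables. A network is *quantifier-free* if all its nodes are tables with quantifier-free formulas. It is *over* a class $\mathcal F$ of aggregation functions if every node is a table or has $f_R\in\mathcal F$.

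**Definition 2.** A sequence of domains $D$ is *balanced* if the size $n$ of the smallest sort tends to infinity and $|D|\le n^\beta$ for a constant $\beta$. An FLBN *has an asymptotic limit* if the probability of each quantifier-free ground query converges to one value along all balanced sequences. Two networks are *asymptotically equivalent* if they have the same limit. A network *oscillates* if, along some balanced sequence, the probability of some ground atom has lower limit 0 and upper limit 1.

Balanced sequences include the proportionally growing sorts of Weitkämper (2024). With one sort, the condition is simply $n\to\infty$.

### 2.2 The Limit Network

Fix a topological order $R_1,R_2,\dots$ and put $\sigma_h=\{R_1,\dots,R_h\}$. A *$\sigma_h$-type* $\tau(\vec x)$ is a consistent assignment of truth values to all atoms in $\vec x$, including equalities. An extension $\rho(\vec x,\vec y)$ is *fresh* if it makes the variables $\vec y$ different from each other and from $\vec x$.

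We associate a quantifier-free network $\mathfrak G^\infty$ with every FLBN $\mathfrak G$. It gives an atom $R_h(\vec a)$ a probability $\mu_{R_h}(\tau)$ that depends only on the $\sigma_{h-1}$-type $\tau$ of $\vec a$.

Suppose that these probabilities have been defined on $\sigma_h$. A $\sigma_h$-type $\tau$ describes a finite structure. Its *weight* $w(\tau)$ is the product, over the relational atoms of that structure, of the probabilities of their prescribed truth values. Call $\tau$ *possible* if $w(\tau)>0$, and in that case put $w(\rho\mid\tau)=w(\rho)/w(\tau)$. Restrictions and reducts of possible types are possible. Summing out atoms in reverse topological order shows that, for fixed $\vec y$, the numbers $w(\rho\mid\tau)$ sum to 1 over the fresh extensions.

For possible $\tau$, define $\tau\Vdash\varphi$ by recursion on $\varphi$. Atoms are read from $\tau$, connectives have their usual meaning, and $\tau\Vdash\exists_y\varphi$ if $\rho\Vdash\varphi$ for some possible extension $\rho(\vec x,y)$, fresh or not.

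Now let $R=R_{h+1}$. Let $\tau$ be a possible type of its arguments, with restriction $\tau_i$ to $\vec x_i$. Put
$$p_{R,i}(\tau)=\sum_{\rho\Vdash\chi_{R,i}}w(\rho\mid\tau_i),\qquad \mu_R(\tau)=f_R(p_R(\tau)),$$
where $\rho(\vec x_i,\vec y_i)$ ranges over the possible fresh extensions of $\tau_i$. For impossible $\tau$, put $\mu_R(\tau)=0$. This completes the recursion, which is the same for both semantics.

**Definition 3.** The $i$-th input of $R$ is *rigid* at a possible type $\tau$ if all possible extensions $\rho(\vec x_i,\vec y_i)$ of $\tau_i$ agree on whether $\rho\Vdash\chi_{R,i}$. Under the injective semantics, only fresh extensions are considered. Let $\Phi_{R,\tau}$ be the face obtained by fixing each rigid coordinate to its value $p_{R,i}(\tau)\in\{0,1\}$.

All inputs of a table are rigid. Under the injective semantics, an input is rigid exactly when $p_{R,i}(\tau)\in\{0,1\}$, so that $\Phi_{R,\tau}=\Phi(p_R(\tau))$. Under the standard semantics, $y=y'$ has limiting frequency 0 without being rigid.

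## 3. Asymptotic Analysis

We begin with a condition on individual networks. Say that $f$ is *flat at $p$ on* a face $\Phi\ni p$ if, for every $k$,
$$|f(u)-f(p)|=O(|u-p|^k)\qquad(u\in\Phi).$$

**Definition 4.** A pair $(R,\tau)$ is *extreme* if $\tau$ is possible and $\mu_R(\tau)\in\{0,1\}$. An FLBN is *stable* if one of the following holds.

- **(S1)** For every extreme pair, $f_R$ is constant on $\Phi_{R,\tau}$.
- **(S2)** All aggregation functions are Hölder, and for every extreme pair, $f_R$ is flat at $p_R(\tau)$ on $\Phi_{R,\tau}$.

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Constants may depend on the network, the formulas under discussion and $\beta$.

**Theorem 1.** *Under either semantics, a stable FLBN $\mathfrak G$ is asymptotically equivalent to $\mathfrak G^\infty$. Moreover, every first-order formula $\varphi(\vec x)$ is w.o.p. equivalent, on all tuples, to the disjunction of the possible types $\tau$ with $\tau\Vdash\varphi$. In particular, the probability of every first-order ground query converges.*

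Our main result shows that, as conditions on classes of functions, these hypotheses cannot be weakened.

**Definition 5.** An aggregation function $f$ is

- *flat* if it is flat on the whole cube at every $p\in f^{-1}\{0,1\}$;
- *face-flat* if it is flat on $\Phi(p)$ at every such $p$;
- *face-constant* if it is constant on $\Phi(p)$ for every such $p$.

Every function in $\mathcal W$ is face-constant.

**Theorem 2.** *Let $\mathcal F$ be a class of aggregation functions, in one of the following settings.*

| | Semantics | Assumption on $\mathcal F$ | Property |
|---|---|---|---|
| (a) | standard | all members are Hölder | flat |
| (b) | injective | all members are Hölder | face-flat |
| (c) | injective | $\mathcal F\supseteq\mathcal W$ | face-constant |

*Then the following are equivalent.*

1. *Every FLBN over $\mathcal F$ has an asymptotic limit.*
2. *Every FLBN over $\mathcal F$ is asymptotically equivalent to a quantifier-free network.*
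3. *Every $f\in\mathcal F$ has the listed property.*

*If some $f\in\mathcal F$ lacks the property, then an equality-free FLBN over $\mathcal F$ oscillates. It can be taken single-sorted in (b) and (c). It can also be taken single-sorted in (a) if $f$ is $C^\infty$ on the cube, is semialgebraic, or is not face-flat.*

The same construction disposes of the vertex condition under the standard semantics. It also rules out an effective classification of individual networks.

**Corollary 3.** *Under the standard semantics, there is an oscillating, single-sorted, equality-free FLBN with four nodes whose only aggregation functions are the constant $1/2$ and the identity. Whether a network with these functions has an asymptotic limit is undecidable.*

**Remark 1.** Corollary 3 contradicts Theorem 4 of Weitkämper (2024). The induction step of that proof takes a limiting frequency of 0 or 1 to be attained exactly. This can fail because quantifier elimination may introduce equality. In our terms, the missing hypothesis is that every input with limit 0 or 1 is rigid. With it, every network over $\mathcal W$ satisfies (S1), so Theorem 1 contains the repaired statement. The limit network must also be allowed to use equality (Example 4).

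### 3.1 Proof of Theorem 1

Let $\rho(\vec x,\vec y)$ be a possible fresh extension of $\tau(\vec x)$. Put
$$\Delta_{\rho|\tau}(\vec a)=\big|\,\|\rho(\vec a,\vec y)\|_{\vec y}-w(\rho\mid\tau)\,\big|$$
if $\vec a$ has type $\tau$, and $\Delta_{\rho|\tau}(\vec a)=0$ otherwise. Under both semantics, this frequency is taken over all tuples.

For $R=R_h$, put $e_R(\vec a)=|\pi_R(\vec a)-\mu_R(\tau)|$ if the $\sigma_{h-1}$-type $\tau$ of $\vec a$ is possible, and $e_R(\vec a)=0$ otherwise.

A formula $\varphi$ is *read correctly* in a structure if every tuple of a possible type $\rho$ satisfies $\varphi$ exactly when $\rho\Vdash\varphi$. Let $G_R$ be the event that all $\chi_{R,i}$ are read correctly in the $\sigma_{h-1}$-reduct.

**Lemma 1.** *The following hold for every FLBN. All types mentioned are possible and all extensions are fresh.*

*If $\tau\subseteq\rho'\subseteq\rho$, then*
$$\Delta_{\rho|\tau}(\vec a)\le\Delta_{\rho'|\tau}(\vec a)+\operatorname{avg}_{\vec b}\Delta_{\rho|\rho'}(\vec a,\vec b).\tag{1}$$

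*On $G_R$, if $\vec a$ has $\sigma_{h-1}$-type $\tau$, then*
$$|X_{R,i}(\vec a)-p_{R,i}(\tau)|\le\sum_{\rho(\vec x_i,\vec y_i)\supseteq\tau_i}\Delta_{\rho|\tau_i}(\vec a_i).\tag{2}$$

*If $\rho$ extends the $\sigma_h$-type $\tau$ by one variable, and $\rho^-,\tau^-$ are their $\sigma_{h-1}$-reducts, then*
$$\Delta_{\rho|\tau}(\vec a)\le\Delta_{\rho^-|\tau^-}(\vec a)+\operatorname{avg}_b\sum_{\vec c}e_R(\vec c)+|Z(\vec a)|.\tag{3}$$
*Here $\vec c$ ranges over the boundedly many argument tuples for $R$ that are formed from $\vec a,b$ and contain $b$. The random variable $Z(\vec a)$ satisfies $\mathbb EZ(\vec a)^2\le1/n$ and $\mathbb P(|Z(\vec a)|>n^{-1/3})\le2\exp(-2n^{1/3})$.*

*Proof.* The frequency of $\rho$ over $\vec a$ is the average over $\vec b$ of its frequency over $(\vec a,\vec b)$. The latter vanishes unless $(\vec a,\vec b)$ has type $\rho'$. Since $w(\rho\mid\tau)=w(\rho\mid\rho')w(\rho'\mid\tau)$, this gives (1).

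Let $\delta$ be the right-hand side of (2). On $G_R$, under either semantics,
$$X_{R,i}(\vec a)\ge\sum_{\rho\Vdash\chi_{R,i}}\|\rho(\vec a_i,\vec y_i)\|_{\vec y_i}\ge p_{R,i}(\tau)-\delta.$$
The same argument for $\neg\chi_{R,i}$ gives $1-X_{R,i}(\vec a)\ge1-p_{R,i}(\tau)-\delta$. This proves (2).

For (3), condition on the $\sigma_{h-1}$-reduct. Let $N\ge n$ be the size of the sort of the new variable, and let $B$ be the set of $b$ for which $(\vec a,b)$ has type $\rho^-$. For $b\in B$, let $Y_b$ indicate that all the atoms $R(\vec c)$ have the values prescribed by $\rho$. Different $b$ involve disjoint sets of atoms, so the $Y_b$ are independent.

Write $w(\rho\mid\tau)=\kappa\,w(\rho^-\mid\tau^-)$, where $\kappa$ is the product of the probabilities that $\mathfrak G^\infty$ gives to those values. Comparing products factor by factor gives $|\mathbb EY_b-\kappa|\le\sum_{\vec c}e_R(\vec c)$. If $\vec a$ has type $\tau$, the frequency of $\rho$ is $N^{-1}\sum_{b\in B}Y_b$. Hence (3) holds with
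$$Z(\vec a)=N^{-1}\sum_{b\in B}(Y_b-\mathbb EY_b).$$
The two bounds follow from independence and Hoeffding's inequality. ∎

Next we compare the two networks on a set $A\subseteq D$. Let $d_A$ be the total variation distance between the laws of the substructure on $A$ under $\mathfrak G$ and under $\mathfrak G^\infty$. The second law is that of $\mathfrak G^\infty$ run on $A$ alone.

Generate the two structures one relation at a time. While they agree on $A$, couple the next relation on $A$ optimally. As long as they agree, all types in $A$ are possible. Therefore
$$d_A\le\sum_R\mathbb E\,\delta_R\le\sum_R\sum_{\vec c\text{ in }A}\mathbb E\,e_R(\vec c).\tag{4}$$
Here $\delta_R$ is the total variation distance between the two products of Bernoulli laws for the $R$-atoms on $A$, with parameters given by $\pi_R$ and $\mu_R$. It is set to 0 if some type in $A$ over the earlier relations is impossible.

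**Proof of Theorem 1.** Call a random variable *small* if it is w.o.p. bounded by a deterministic $\varepsilon(n)\to0$. In case (S2), require also that $\varepsilon(n)=O(n^{-c})$ for some $c>0$. We prove by induction on $h$:

> $(I_h)$ W.o.p. every tuple has a possible $\sigma_h$-type. For every possible fresh extension $\rho\supseteq\tau$ of $\sigma_h$-types, $\max_{\vec a}\Delta_{\rho|\tau}(\vec a)$ is small.

First, $(I_h)$ implies that each $\sigma_h$-formula is w.o.p. read correctly. In an induction on the formula, only the step for $\exists_y\varphi$ needs an argument. A witness over $\vec a$ realises a possible extension of the type of $\vec a$. Conversely, every possible extension by one variable is realised over $\vec a$. If it is not fresh, an entry of $\vec a$ realises it. If it is fresh, its frequency is at least $w(\rho\mid\tau)-\varepsilon(n)>0$.

For $h=0$, all weights are 1 and $\Delta=O(1/n)$. Now assume $(I_{h-1})$ and let $R=R_h$. Then $G_R$ holds w.o.p. By (2), the largest distance between $X_R(\vec a)$ and the corresponding $p_R(\tau)$ is small. By uniform continuity, or Hölder continuity in case (S2), $\max_{\vec a}e_R(\vec a)$ is small too.

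There are only polynomially many tuples of any fixed length. Thus (3) and a union bound show that $\max\Delta$ is small for extensions by one variable. By (1), it is small for all extensions.

It remains to exclude impossible types. Suppose that $G_R$ holds and all $\sigma_{h-1}$-types that occur are possible. Then each rigid input equals its limit exactly, so $X_R(\vec a)\in\Phi_{R,\tau}$ for every $\vec a$ of type $\tau$. Let $(R,\tau)$ be extreme. Under (S1), we get $e_R(\vec a)=0$. Under (S2), w.o.p. $|X_R(\vec a)-p_R(\tau)|=O(n^{-c})$ for all such $\vec a$, and flatness gives $e_R(\vec a)=O(n^{-ck})$ for every $k$.

By a union bound, w.o.p. no $R$-atom takes a value to which $\mathfrak G^\infty$ gives probability 0. This proves $(I_h)$.

We have shown that every formula is w.o.p. read correctly, that w.o.p. all types are possible, and that $\mathbb Ee_R(\vec c)\to0$. By (4), $d_A\to0$ for every fixed $A$. ∎

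Stability is needed only for relations that can influence a quantifier. The following extension includes the case in which all formulas are quantifier-free, where convergence is known from Koponen and Weitkämper (2024).

**Proposition 4.** *Let $\sigma'\subseteq\sigma$ be closed under parents and contain every relation symbol that occurs in the scope of a quantifier in $\mathfrak G$. If the subnetwork on $\sigma'$ is stable, then $\mathfrak G$ is asymptotically equivalent to a quantifier-free network.*

*Proof.* List $\sigma'$ first. Every possible extension of the $\sigma'$-reduct of a possible type $\tau$ lifts to a possible extension of $\tau$: give each new atom in turn a value of positive probability. So for a $\sigma'$-formula $\varphi$, the relation $\tau\Vdash\varphi$ can be computed in the reduct.

Every $\chi_{R,i}$ is a Boolean combination of atoms and $\sigma'$-formulas. By Theorem 1, every $G_R$ therefore holds w.o.p. Take expectations in Lemma 1, using Markov's inequality and uniform continuity to pass from (2) to $e_R$. Induction on $h$ gives $\mathbb E\Delta\to0$ and $\mathbb Ee_R\to0$, uniformly in the tuples. Now apply (4). ∎

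### 3.2 Proof of Theorem 2

Three lemmas prepare the construction of oscillating networks. All three hold under both semantics.

**Lemma 2.** *An oscillating FLBN can be made equality-free by adding one binary root for each sort.*

*Proof.* Give each new root $E$ probability $1/2$, replace $y=y'$ by $\forall_z(E(y,z)\leftrightarrow E(y',z))$, and add the required edges. On a sort of size $N$, this formula fails to define equality with probability at most $N^22^{-N}$. Conditional on success in every sort, the old relations have their original distribution. ∎

In the rest of this subsection, $n$ is the size of a distinguished *main sort*, and
$$n_m=2^{m^2+m}.$$

**Lemma 3.** *Let $\mathfrak G_0$ be an FLBN and $f$ an aggregation function. Let $\pi(\vec a)$ be the value of $f$ at the frequencies of given formulas with parameters $\vec x=\vec a$. Suppose there are an integer $\ell\ge1$, a constant $C\ge1$, an infinite set $M$ of even numbers and a balanced sequence $(D_m)_{m\in M}$ with main sorts of size $n=n_m$, such that with probability tending to 1 some $\vec a$ satisfies*
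$$C^{-1}n^{-\ell}\le\pi(\vec a)\le Cn^{-\ell}.\tag{5}$$
*Then adding two tables and one node with function $f$ gives an oscillating FLBN. The same holds with $1-\pi$ in place of $\pi$.*

*Proof.* Add a ternary root $T$ of probability $1/2$ on the main sort. The *trace* of an element $z$ on a set $U$ is $\{(c,c')\in U^2:T(c,c',z)\}$. Call $U$ *shattered* if every subset of $U^2$ is a trace. For definable $U$ in a finite structure this is a first-order property, since it says that changing any trace at any one pair gives another trace.

Let $n=n_m$. No set of size greater than $m$ is shattered, because $2^{(m+1)^2}>n$. The probability that some set of size $m$ is not shattered is at most
$$n^m2^{m^2}(1-2^{-m^2})^n\le2^{m^3+2m^2}\exp(-2^m)\longrightarrow0.$$
So with probability tending to 1, the shattered sets are exactly those of size at most $m$.

Add a node $S$ with function $f$ and the given formulas. Its arguments are $\vec x$ followed by $\ell+1$ new variables of the main sort. Given the $\mathfrak G_0$-structure, the atoms $S(\vec a,b,c,\vec c\,')$ are independent with probabilities $\pi(\vec a)$. Put
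$$U_{\vec a,b}=\{c: S(\vec a,b,c,\vec c\,')\text{ for some }\vec c\,'\}.$$
Let $\psi$ be a first-order sentence saying that, for some $\vec a,b$:

- $U_{\vec a,b}$ is shattered;
- no set obtained from it by adding one further element is shattered;
- some trace on it is the graph of an involution without fixed points.

With probability tending to 1, $\psi$ holds exactly when $m$ is even and some $U_{\vec a,b}$ has size $m$. Hence $\mathbb P(\psi)\to0$ along odd $m$, where we give all sorts size $n_m$.

For $m\in M$, condition on a $\mathfrak G_0$-structure with a tuple $\vec a$ satisfying (5). The $n$ sets $U_{\vec a,b}$ are independent. Their sizes have the law $\operatorname{Bin}(n,\lambda/n)$, where
$$\lambda/n=1-(1-\pi(\vec a))^{n^{\ell-1}}.$$
For large $m$ we have $1/(2C)\le\lambda\le C$. Each set then has size $m$ with probability at least
$$(\lambda/m)^m e^{-2C}=2^{-O(m\log m)}\ge n^{-1/2}.$$
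So one of them has size $m$ with probability at least $1-e^{-\sqrt n}$, and $\mathbb P(\psi)\to1$ along $M$.

Finally, add a unary table $Q$ that holds exactly when $\psi$ does. Its atoms oscillate. For the variant with $1-\pi$, use $\neg S$ in the definition of $U_{\vec a,b}$. ∎

A non-flat function may be of polynomial size only on a very thin set. The next lemma lets us reach such a set.

**Lemma 4.** *Let $q\in(0,1)^d$ and let $J\ge2$ be an integer. There are a single-sorted network of roots and quantifier-free formulas $\theta_1,\dots,\theta_d$ with common parameters $\vec x$ such that the following holds. For all large $n$ and each $u$ with $|u-q|\le n^{-1/2}$, with probability at least $1-e^{-n/2}$ the frequency vector at some $\vec a$ lies within $2n^{-J}$ of $u$.*

*Proof.* Let $\vec x$ have length $L=dJ^2+1$. We use separate roots for each coordinate, and omit the coordinate index. Put $s=q^{1/J}$, take roots $P_1,\dots,P_J$ of probability $s$, and let
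$$\theta=\bigwedge_{j=1}^JP_j(\vec x,y_1,\dots,y_j).$$

Fix $\vec a$ with distinct entries. Put $\nu_j=n$ under the standard semantics and $\nu_j=n-L-j+1$ under the injective semantics. Let $Z_j$ count the tuples $(b_1,\dots,b_j)$ that are admitted by the semantics and satisfy the first $j$ conjuncts. Then $Z_0=1$, the conditional law of $Z_j$ given the earlier roots is $\operatorname{Bin}(\nu_jZ_{j-1},s)$, and the frequency of $\theta$ is $Z_J/(\nu_1\cdots\nu_J)$.

Consider the target values
$$z_0=1,\qquad z_j=\lfloor(u/q)\,s^j\nu_1\cdots\nu_j\rfloor\quad(1\le j\le J).$$
We have $z_1-s\nu_1=O(n^{1/2})$ by the assumption on $u$. For $j\ge2$, only rounding contributes, so $z_j-s\nu_jz_{j-1}=O(n)=O(n^{j/2})$.

Since $\nu_jz_{j-1}=\Theta(n^j)$, each $z_j$ lies within a bounded number of standard deviations of the conditional mean. The local de Moivre–Laplace theorem gives
$$\mathbb P(Z_j=z_j\mid Z_1=z_1,\dots,Z_{j-1}=z_{j-1})=\Omega(n^{-j/2}),$$
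uniformly in $u$. Thus $Z_J=z_J$ with probability at least $n^{-J^2}$ for large $n$. In that event the frequency is within $1/(\nu_1\cdots\nu_J)\le2n^{-J}$ of $u$.

All $d$ coordinates succeed with probability at least $n^{-dJ^2}$. There are at least $n^L/2$ choices of $\vec a$, and they involve disjoint sets of atoms. All of them fail with probability at most $e^{-n/2}$. ∎

**Proof of Theorem 2.** If statement 3 holds, every FLBN over $\mathcal F$ satisfies (S2) in settings (a) and (b), and (S1) in setting (c). Theorem 1 gives statement 2, which implies statement 1.

Now let $f\in\mathcal F$ lack the listed property at a point $p$. We construct an oscillating network, using equality freely by Lemma 2. Assume $f(p)=0$. If $f(p)=1$, argue with $1-f$ and negate the relation that $f$ generates.

*Choice of targets in (a) and (b).* Let $\Phi$ be the cube or $\Phi(p)$, chosen so that $f$ is not flat at $p$ on $\Phi$. There are an integer $k\ge1$ and points $u_j\to p$ in $\Phi$ with $f(u_j)>|u_j-p|^k$.

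For large $j$, let $m$ be the largest even number with $n_m\le|u_j-p|^{-1}$, and write $n=n_m$. Since $n_{m+2}\le n_m^2$ for $m\ge5$, we have $f(u_j)>n^{-2k}$. Put $\ell=2k$ and apply the intermediate value theorem on the segment from $p$ to $u_j$. For all $m$ in an infinite set $M$ of even numbers, we obtain a point $v=v(m)\in\Phi$ with
$$|v-p|\le1/n,\qquad f(v)=n^{-\ell}.$$

Let $\alpha$ be a Hölder exponent of $f$, and fix an integer $J\ge2$ with $\alpha J>\ell$. It suffices to find formulas whose frequency vector at some tuple is $v+O(n^{-J})$, with probability tending to 1. The value of $f$ there is $(1+o(1))n^{-\ell}$, so Lemma 3 applies.

*Functions that are not face-flat.* Take $\Phi=\Phi(p)$. For coordinates with $p_i\in(0,1)$, use Lemma 4 with centre $p_i$ and target $v_i$. In the other coordinates $v_i=p_i$, and we use the formulas "false" and "true". This needs one sort and works under both semantics. In particular, it proves (b).

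*The general case of (a).* Treat the coordinates with $p_i\in(0,1)$ as before. If $p_i=0$, put $v_i'=\max(v_i,n^{-J})\le1/n$ and add a sort of size
$$N_i=\lceil1/(2v_i')\rceil\in[n/2,n^J].$$
Then $N_iv_i'\in[1/2,1/2+1/n]$. In the same application of Lemma 4, obtain $\theta_i$ with centre $1/2$ and target $N_iv_i'$.

Use the formula $\theta_i\wedge y=y'$, where $y,y'$ are aggregated variables of the new sort. Its frequency is that of $\theta_i$ divided by $N_i$, which at the successful tuple is $v_i+O(n^{-J})$. If $p_i=1$, do the same for $1-v_i$ and negate the formula. The domains are balanced, which proves (a).

*One sort for smooth or semialgebraic $f$.* We first find an analytic arc $\gamma$ with $\gamma(0)=p$, lying in the cube for small $t\ge0$, such that
$$f(\gamma(t))\sim ct^\ell\qquad(t\downarrow0)$$
for some $c>0$ and integer $\ell\ge1$.

If $f$ is $C^\infty$, its Taylor series at $p$ is non-zero. The lowest non-zero homogeneous term is non-zero in some direction pointing into the cube, and a line in that direction will do.

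If $f$ is semialgebraic, we use the Nash curve selection lemma (Bochnak, Coste & Roy, 1998, Proposition 8.1.13). It says that a point in the closure of a semialgebraic set is the value at 0 of an analytic arc that lies in the set for small $t>0$. Apply it to the point $(p,0)$ and the set $\{(u,f(u)):f(u)>0\}$.

Replace $t$ by a small constant multiple of $t$. Then each coordinate with $p_i=0$ either vanishes identically or satisfies
$$\gamma_i(t)=c_it^{k_i}+O(t^{k_i+1}),\qquad c_i\in(0,1),\quad k_i\ge1.$$
Use the new target $v=\gamma(1/n)$ for all large even $m$, and choose $J$ for the new $\ell$.

For a vanishing coordinate, use "false". For the others with $p_i=0$, obtain $\theta_i$ with centre $c_i$ and target $n^{k_i}v_i=c_i+O(1/n)$. Conjoin $k_i$ equalities between disjoint pairs of new aggregated variables, which divides its frequency by $n^{k_i}$. Coordinates with $p_i=1$ are symmetric, and those with $p_i\in(0,1)$ are treated as before. The frequency vector is $v+O(n^{-J})$, so (5) holds.

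*Setting (c).* By continuity, the relative interior of $\Phi(p)$ contains both zeros and non-zeros of $f$. It is connected. After moving $p$ within it, we may therefore assume that it contains points $u_j\to p$ with $\eta_j=f(u_j)>0=f(p)$. Pass to a subsequence with $\eta_1<1/4$ and $\eta_{j+1}<\eta_j/5$.

Take a unary root $P$ of probability $1/2$. For each $i$ with $p_i\in(0,1)$, take a unary node $B_i$ with probability $g_i(\|P(y)\|_y)$, where $g_i$ is defined below. Take a unary node $V$ with function $f$. Its $i$-th formula is $B_i(y)$ if $p_i\in(0,1)$, and the truth value $p_i$ otherwise.

If each $B_i$ had the constant probability $u_{j,i}$, the frequency of $V$ would tend in probability to $\eta_j$. We can therefore choose even numbers $m_j$ growing so fast that, with $N_j=n_{m_j}$:

- with those constant probabilities, on a domain of size $N_j$, the frequency of $V$ lies in $[\eta_j/2,2\eta_j]$ with probability at least $1-1/j$;
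- the intervals $I_j=[N_j^{-1},N_j^{-1/4}]$ are disjoint subsets of $(0,1/2)$.

Set $g_i(t)=u_{j,i}$ when $|t-1/2|\in I_j$, and $g_i(1/2)=p_i$. Set $g=1/N_j$ on $[\eta_j/2,2\eta_j]$, and $g(0)=0$. Extend these functions linearly across the gaps and constantly beyond the outermost intervals. They are continuous and belong to $\mathcal W$.

On domains of size $N_j$, the central limit theorem gives $|\,\|P(y)\|_y-1/2\,|\in I_j$ with probability tending to 1. Hence $g(\|V(y)\|_y)=1/N_j$ with probability tending to 1. Lemma 3, applied to $g$ with $\ell=1$, completes the proof. ∎

**Proof of Corollary 3.** Apply Lemma 3 to the empty network, the identity function and the formula $y=y'$, whose frequency is $1/n$. Then apply Lemma 2. The resulting network has the four nodes $E,T,S,Q$. The roots $E,T$ have probability $1/2$, and $S,Q$ use the identity.

For undecidability, let $\varphi$ be a sentence about one binary relation. Add a fourth requirement on $U_{\vec a,b}$ to $\psi$: for some $z,z'$, the set $\{c\in U_{\vec a,b}:T(c,c,z)\}$ is non-empty and, equipped with the trace of $z'$, satisfies $\varphi$. Evaluate equality throughout by the formula of Lemma 2.

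If $\varphi$ has a finite model, every sufficiently large shattered set meets this requirement, so the network still oscillates. Otherwise the probabilities of all $S$-atoms and $Q$-atoms tend to 0, and the network has a limit. Finite satisfiability for one binary relation is undecidable by Trakhtenbrot's theorem (see Libkin, 2004, Chapter 9). ∎

### 3.3 Examples

**Example 2.** The following functions are all Lipschitz. By Theorem 2, the table records whether every network over the given function converges. Each negative entry has a single-sorted counterexample.

| Function | In $\mathcal W$ | Standard | Injective |
|---|---|---|---|
| logistic or probit regression | yes | yes | yes |
| $t$ | yes | no | yes |
| $st$, $\min(s,t)$, $\max(s,t)$, $1-(1-s)(1-t)$ | no | no | yes |
| $e^{-1/(2t-1)}$ for $t>1/2$, and $0$ otherwise | no | yes | yes |
| $\max(0,2t-1)$, $(s-t)^2$ | no | no | no |

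The function in the fourth row is flat but not face-constant. By (c), adding it to $\mathcal W$ produces an oscillating network. So the Hölder assumption cannot be dropped from (b).

**Example 3.** A particular network can be stable even though its functions are not flat. Suppose that mosquitoes are carriers independently with probability $q\in(0,1)$, and that the risk from a bite equals the proportion of carriers. This network uses the identity, but it has no extreme pair, so Theorem 1 applies.

**Example 4.** Equality is needed in the limit even for equality-free networks. Let $E$ be as in Example 1, and let a table define $R(x,x')$ by $\forall_z(E(x,z)\leftrightarrow E(x',z))$. In the limit, $R$ is equality.

No equality-free quantifier-free network has this distribution. In such a network, duplicating the element of a one-element structure of positive probability gives a two-element structure of positive probability. So if $R(a,a)$ is certain, then $R(a,b)$ has positive probability.

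### 3.4 Transfer Learning from Growing Samples

We now let the sample $A$ grow with the domain. Both networks are invariant under permutations within sorts, so $A$ may be fixed or drawn independently of the structure. Here $n$ is again the size of the smallest sort.

**Theorem 5.** *Let $\mathfrak G$ be a stable FLBN with Lipschitz aggregation functions and arities at most $r\ge1$. Under either semantics, for every $\beta$ there is a constant $C$ such that, whenever $|D|\le n^\beta$ and $\emptyset\ne A\subseteq D$,*
$$d_A\le C\sqrt{|A|^r/n}.$$
*Conversely, for each $r$ there are such a network and a constant $c>0$ with $d_A\ge c\min\{1,\sqrt{|A|^r/n}\}$ for all large $n$ and all non-empty $A$.*

*Proof.* We claim that every $\Delta_{\rho|\tau}(\vec a)$ and every $e_R(\vec a)$ has $L^2$-norm $O(n^{-1/2})$, uniformly in $\vec a$. This is clear for $\sigma_0$-types.

In the induction step, $G_R$ fails with negligible probability. So (2) and the Lipschitz condition give the claim for $e_R$. Minkowski's inequality, applied to (3) and then to (1), gives it for $\Delta$. The proof of Theorem 1 also shows that the contribution of extreme pairs to $\mathbb Ee_R(\vec a)$ is negligible.

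Let $H^2(P,Q)=\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$ be the squared Hellinger distance. Total variation is at most $H$, and $H^2$ is subadditive over products. For Bernoulli laws with parameters $\pi$ and $\mu$, we always have $H^2\le2|\pi-\mu|$. If $0<\mu<1$, we also have
$$H^2\le\frac{(\pi-\mu)^2}{\mu(1-\mu)}.$$

Use the first bound at extreme pairs and the second at the finitely many other pairs. Each atom contributes $O(1/n)$ in expectation, so $\mathbb E\delta_R^2=O(|A|^r/n)$. The upper bound follows from (4) and Jensen's inequality.

For the lower bound, take a unary root $P$ of probability $1/2$ and an $r$-ary node $R$ of probability $1/2+\xi$, where
$$\xi=\tfrac12\big|\,\|P(y)\|_y-\tfrac12\big|.$$
This network is Lipschitz and has no extreme pairs. In its limit, the $R$-atoms are independent with probability $1/2$.

Let $K$ be the largest odd number not exceeding $|A|^r$, and fix $K$ of the $R$-atoms on $A$. Let $F(\xi)$ be the conditional probability that a majority of them hold. Then $F(0)=1/2$, and
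$$F'(\xi)=K\binom{K-1}{(K-1)/2}\big(\tfrac14-\xi^2\big)^{(K-1)/2}.$$
This derivative is non-negative, and it is $\Omega(\sqrt K)$ for $0\le\xi\le1/(4\sqrt K)$. Hence $F(\xi)-1/2=\Omega(\min\{1,\xi\sqrt K\})$.

By the central limit theorem, $\xi\ge n^{-1/2}$ with probability bounded away from 0. Since $d_A\ge\mathbb EF(\xi)-1/2$ and $K\ge|A|^r/2$, the lower bound follows. ∎

Consequently, any estimator or test applied to a sample of size $o(n^{1/r})$ has the same distribution under $\mathfrak G$ and $\mathfrak G^\infty$, up to an error $o(1)$ in total variation. The lower bound shows that this range of sample sizes cannot be enlarged in general.

## 4. Further Work

Two cases of the standard semantics remain unclassified. The first concerns functions that are not Hölder, for which Theorem 1 gives only a sufficient condition.

The second concerns single-sorted networks over Hölder functions that are face-flat but not flat, and neither smooth nor semialgebraic. Our counterexamples for these functions use sorts that grow at different polynomial rates. The zero-one law of Shelah and Spencer (1988) for irrational exponents suggests that the single-sorted answer may differ.

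It would also be useful to know how the constant in Theorem 5 behaves in a parametric family that approaches an unstable network.

## 5. Conclusion

Whether relative frequencies can be combined with quantifiers depends on how an aggregation function approaches the values 0 and 1. For classes of Hölder functions, flatness is the exact condition for convergence under the standard semantics, and flatness within faces is the exact condition under the injective semantics. Under the latter, the face-constant functions form the largest convergent class containing $\mathcal W$. In each setting, if all networks over a class have limits, then those limits are quantifier-free networks. For stable Lipschitz networks, the limit describes whole samples of size $o(n^{1/r})$.
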